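# Non-Support Vectors Can Provably Induce Grokking After the Kernel-to-Rich Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. (2024) proved that a homogeneous classifier with initialization scale $\alpha$ and weight decay $\lambda=\Theta(\alpha^{-p})$ jumps, at time $\frac1\lambda\log\alpha$, from a kernel predictor to a KKT point of the max-margin problem. We ask whether this jump is the last one. It need not be: samples that are not support vectors can trigger later jumps. For diagonal linear nets of depth $L\ge3$ with a stable set of support vectors, we determine every later transition. They occur at explicit multiples of $\frac1\lambda\log\alpha$, none larger than $\frac{2L-2}{L-2}$, and the exponent $p$ can decide whether the net groks or misgroks. For two-layer ReLU nets, on an open set of datasets and initializations, we prove a sharp transition at time $(C+o(1))\lambda^{-m}$. The exponent $m$ is the normalized margin of a non-support vector and can be any number above $1$.

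## 1 Introduction

A neural net *groks* when it generalizes abruptly, long after fitting its training set (Power et al., 2022). Lyu et al. (2024) explained this by two implicit biases. With large initialization and small weight decay, gradient flow represents a kernel SVM at time $\frac{1-c}{\lambda}\log\alpha$, and it visits an approximate KKT point of the max-margin problem by time $\frac{1+c}\lambda\log\alpha$. Test accuracy may rise at this transition, or it may fall, which they call *misgrokking*. Other analyses also find delays of order $1/\lambda$, up to logarithms (Liu et al., 2023; Boursier et al., 2025; Truong et al., 2026; Xu et al., 2026).

The stationarity conditions of both biases involve only support vectors, and neither involves $p$. This suggests two questions:

1. Once the net has reached a KKT point, can its predictions change again, and when?
2. Do the non-support vectors and the exponent $p$ affect what is learned?

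**Our Contributions.** After the first transition, a sample of normalized margin $m>1$ exerts about $\lambda^{m-1}$ times the force of a support vector. This force disappears from the limiting KKT conditions, but the dynamics can amplify or accumulate it. We quantify both effects.

1. For deep diagonal linear nets, under a stability assumption, a finite sequence of convex programs gives all transition times and all predictors between them (Theorem 3.3). The final classifier can depend on $p$, and any finite schedule of transitions in the allowed range occurs. With i.i.d. data, the net can remain near chance until the last possible transition.
2. For two-layer ReLU nets, the grokking time can be any power $\lambda^{-m}$ with $m>1$ (Theorem 3.8). We compute the leading constant and show that the net jumps from a suboptimal KKT point to the global max-margin solution. The result is stable under perturbations of the data and initialization.

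## 2 Motivating Example: Three Points in the Plane

Train $f(\theta;x)=\langle u^{\odot3}-v^{\odot3},x\rangle$ from $u=v=\alpha\mathbf 1$ on the positive samples
$$x_1=(1,1),\qquad x_2=(7,5),\qquad x_3=(2,12).$$
Test on standard Gaussian inputs labeled by the sign of their first coordinate.

The kernel predictor and the first KKT predictor are both $(\frac12,\frac12)$, with test accuracy $75\%$. The only support vector is $x_1$, and the other samples have margins $6$ and $7$. Nevertheless, a second transition follows (Corollary 3.4):

| Weight decay | Time of second transition | Final predictor | Test accuracy |
|---|---|---|---|
| $p<3/5$ | $(1+5p)\frac1\lambda\log\alpha$ | $(1,0)$ | $100\%$ |
| $p>3/5$ | $\frac4\lambda\log\alpha$ | $(0,1)$ | $50\%$ |

**Explanation.** The sample $x_1$ treats the two coordinates equally, and weight decay amplifies any difference between $1/u_1$ and $1/u_2$ by $e^{\lambda t}$. Two small effects compete to create this difference. One is the force of $x_2$ during the first transition, of size $\lambda^5$. The other is the force of $x_2$ and $x_3$ at the very start of training, of size $\alpha^{-3}$ in the same units. They have opposite signs, and the larger one determines the outcome.

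## 3 Grokking After the Kernel-to-Rich Transition

### 3.1 Theoretical Setup

Let $(x_i,y_i)$, with $y_i\in\{\pm1\}$, be the distinct training samples, and let $\pi_i>0$ be their frequencies. Write
$$q_i=y_if(\theta;x_i),\qquad r_i=\pi_ie^{-q_i},\qquad \mathcal L=\sum_i r_i .$$
As in Lyu et al. (2024), we study the gradient flow $\dot\theta=-\nabla\mathcal L-\lambda\theta$ from $\alpha\bar\theta_{\rm init}$. We let $\alpha\to\infty$ with the data fixed and $\lambda=\Theta(\alpha^{-p})$, $p>0$. The max-margin problem is
$$\min\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad q_i(\theta)\ge1\ \text{ for all } i.\tag{R}$$

### 3.2 Later Transitions in Deep Diagonal Linear Nets

Fix an integer $L\ge3$. Let $\theta=(u,v)\in\mathbb R^{2d}$, $\bar\theta_{\rm init}=\mathbf 1$, and $f(\theta;x)=\langle\beta,x\rangle$ with $\beta=u^{\odot L}-v^{\odot L}$. We absorb the labels into the inputs, merge samples that become equal, and assume linear separability. With $z_i=(x_i,-x_i)$ we have $q_i=\langle z_i,\theta^{\odot L}\rangle$. The matrices $X$ and $Z$ have rows $x_i$ and $z_i$.

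Let $w_0$ be the shortest vector with $Xw_0\ge\mathbf 1$. Let $S=\{i:\langle x_i,w_0\rangle=1\}$ be its support vectors and $E$ the remaining samples. For $\omega=(\omega^+,\omega^-)\in\mathbb R^{2d}_{\ge0}$, put
$$w(\omega)=\omega^+-\omega^-,\qquad H(\omega)=\frac L2\sum_j\omega_j^{2/L}.$$

The start of training enters through the unregularized linear model
$$\frac{d\beta^{\rm lin}}{ds}=\sum_i\pi_ie^{-\langle x_i,\beta^{\rm lin}\rangle}x_i,\qquad\beta^{\rm lin}(0)=0.$$
For $i\in E$, define
$$\bar\nu_i=\frac{L-2}{2L}\int_0^\infty\pi_ie^{-\langle x_i,\beta^{\rm lin}(s)\rangle}\,ds .$$
These integrals are finite in our setting (Lemma B.2).

#### 3.2.1 The Cascade of Faces

**Definition 3.1.** Set $F_0=\{\omega\ge0:Z_S\omega=\mathbf 1\}$, $g_0=-\mathbf 1$ and $\sigma_0=0$. Round $k=0,1,\dots$ has three steps.

1. Define *arc $k$* and the next face by
$$\omega_k(\eta)=\arg\max_{\omega\in F_k}\{H(\omega)+\eta\langle g_k,\omega\rangle\}\quad(\eta>0),\qquad F_{k+1}=\arg\max_{\omega\in F_k}\langle g_k,\omega\rangle .$$
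The *center* of $F_{k+1}$ is the maximizer of $H$ on it. Let $w_{k+1}$ be its image under $w(\cdot)$.
2. For $i\in E$, set
$$m_{ik}=\inf_{\eta>0}\langle z_i,\omega_k(\eta)\rangle,\qquad e_{ik}=\min_{l\le k}\{\sigma_l+p(m_{il}-1)\}.$$
3. Let $U_{k+1}$ be the set of $i\in E$ for which $\langle z_i,\cdot\rangle$ is not constant on $F_{k+1}$. If it is empty, set $K=k$ and stop. Otherwise let $\sigma_{k+1}$ be the smallest of $L$ and the numbers $e_{ik}$, $i\in U_{k+1}$, and set
$$g_{k+1}=z_i\ \text{ if }\sigma_{k+1}=e_{ik},\qquad g_{k+1}=\sum_{i\in E}\bar\nu_iz_i\ \text{ if }\sigma_{k+1}=L .$$

Thus $F_1$ describes the solutions of $X_Sw=\mathbf 1$ with least $L^1$-norm, and each later round selects a face of it.

For $\theta\ne0$, write $\hat\theta=\theta/\|\theta\|$ and $G(\hat\theta)=Z_S\,\mathrm{diag}(\hat\theta^{\odot(2L-2)})Z_S^\top$. Up to scale, $G$ is the tangent kernel matrix on $S$.

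**Assumption 3.2.**

- **(a)** $m_{ik}>1$ for all $i\in E$ and all rounds $k$.
- **(b)** $G$ is invertible and $G^{-1}\mathbf 1>0$ on the closure of the set of directions of the vectors $\omega_k(\eta)^{\odot1/L}$.
- **(c)** The minimum in step 3 is attained only once. If it equals $L$, the next round is the last.

Parts (a) and (b) say that $S$ remains the set of support vectors along the arcs, and (c) excludes ties. Part (b) is automatic when $|S|=1$. All three are conditions on the data, $L$ and $p$. They assume nothing about the trajectory of the net.

Under the assumption, $0=\sigma_0<\dots<\sigma_K\le L$. Define
$$\tau_k=1+\frac{\sigma_k}{L-2}\quad(0\le k\le K),\qquad\tau_{-1}=0,\qquad\tau_{K+1}=\infty .$$

**Theorem 3.3.** *Suppose Assumption 3.2 holds and $0\le k\le K+1$. Let $t=t(\alpha)$ satisfy $\lambda t/\log\alpha\to\tau\in(\tau_{k-1},\tau_k)$, where $\tau=\infty$ is also allowed if $k=K+1$. Then*
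$$\frac{\beta(t)}{\log(1/\mathcal L(\theta(t)))}\to w_k .$$
*Each of $w_1,\dots,w_{K+1}$ is the predictor of a KKT point of (R). Moreover, for some $\gamma>0$, every $i\in E$ satisfies $q_i\ge(1+\gamma)\log(1/\mathcal L)$ from time $\alpha^{2-2L+o(1)}$ onward.*

The transition at $\tau_0=1$ is the one found by Lyu et al. It leads to the center of $F_1$, which has the *largest* parameter norm on $F_1$. All later transitions are caused by samples in $E$, and they end by $\tau=\frac{2L-2}{L-2}$.

**Key Proof Insight.** Sample $i$ affects the parameter only through its accumulated force $\nu_i\propto\int(\alpha e^{-\lambda t})^{L-2}r_i\,dt$. At time $\frac\tau\lambda\log\alpha$, this force is amplified by $\alpha^{(L-2)(\tau-1)}$. A non-support vector accumulates $\bar\nu_i\alpha^{-L}$ at the start of training and $\alpha^{-\sigma_l-p(m_{il}-1)+o(1)}$ along arc $l$. A transition occurs when an amplified force reaches order one. Since $m_{il}>1$, each force acts with a delay, which permits an induction over time. See Appendix B.

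#### 3.2.2 Examples: Grokking and Misgrokking at Later Times

The following corollaries hold for every $L\ge3$ and are proved in Appendix C.

**Corollary 3.4 (The exponent selects the classifier).** *For the data of Section 2 and $p\neq L/5$, we have $K=1$, $w_0=w_1=(\frac12,\frac12)$ and $\tau_1=1+\frac{\min\{5p,L\}}{L-2}$. The final predictor is $(1,0)$ if $p<L/5$ and $(0,1)$ if $p>L/5$.*

**Corollary 3.5 (Every schedule occurs).** *For any $p>0$ and $1<\tau_1<\dots<\tau_K<\frac{2L-2}{L-2}$, some set of $K+1$ points in $\mathbb R^{K+1}$ has exactly these later transitions. Its predictors $w_1,\dots,w_{K+1}$ are linearly independent, so every sequence of predicted labels occurs on some test input.*

**Corollary 3.6 (Late grokking with i.i.d. data).** *For any $p,\delta>0$, there are a linearly separable distribution and a sample size $n$ such that the following holds with probability at least $1-\delta$ over the training set. For fixed $\tau>0$ and all large $\alpha$, the test accuracy at time $\frac\tau\lambda\log\alpha$ is at most $\frac12+\delta$ if $\tau<\frac{2L-2}{L-2}$ and $\tau\ne1$. It equals $1$ if $\tau>\frac{2L-2}{L-2}$.*

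### 3.3 Polynomially Later Transitions in Two-Layer ReLU Nets

The cascade requires ties among $L^1$ solutions. ReLU nets have a second mechanism that requires no ties. Consider
$$f(\theta;x)=\sum_{j\in\{A,B,C\}}a_j[\langle w_j,x\rangle]_+,\qquad a_j(0)=0,\quad w_j(0)=\alpha\bar w_j .$$
A gradient flow is any absolutely continuous solution of the training equations in which the derivative of ReLU at $0$ may take values in $[0,1]$. There are three positive samples $x_1,x_2,x_3$ and one negative sample $x_4$, each of frequency $\frac14$.

**Assumption 3.7.**

- **(a)** The angle between $x_1$ and $x_2$ exceeds $3\pi/4$. Also $\langle x_2,x_3\rangle<0$, and $\langle x_4,x_i\rangle<0$ for $i\le3$.
- **(b)** For some $m_0>1$, the vector $v=x_3-m_0x_1$ has positive inner product with $x_1,x_2,x_3$ and $\bar w_A$.
- **(c)** No initial preactivation is zero. Neuron $A$ is initially active exactly on $x_1,x_2,x_3$, neuron $B$ exactly on $x_3$, and neuron $C$ exactly on $x_4$.

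These conditions are open in the data and the vectors $\bar w_j$, and they make $x_1,x_2$ linearly independent. Let $w^\circ\in\mathrm{span}(x_1,x_2)$ satisfy $\langle w^\circ,x_1\rangle=\langle w^\circ,x_2\rangle=1$. Define
$$f_{\rm I}(x)=[\langle w^\circ,x\rangle]_+-\frac{[\langle x_4,x\rangle]_+}{\|x_4\|^2},\qquad f_{\rm II}(x)=\sum_{i=1}^2\frac{[\langle x_i,x\rangle]_+}{\|x_i\|^2}-\frac{[\langle x_4,x\rangle]_+}{\|x_4\|^2}.$$

Write $w^\circ/\|w^\circ\|=\mu_1x_1+\mu_2x_2$, where $\mu_1,\mu_2>0$. Write $x_3=b_1x_1+b_2x_2+z$ with $z\perp x_1,x_2$. Set
$$m=\langle w^\circ,x_3\rangle=b_1+b_2>m_0,\qquad\chi=\mu_1\|x_1\|,\qquad C_*=4^{m-1}\mu_1^{b_1}\mu_2^{b_2},$$
$$\nu_*=\frac1{\|x_3\|}\operatorname{arccosh}\Big(1+\frac{|\langle\bar w_B,x_1\rangle|\,\|x_3\|^2}{\langle\bar w_B,x_3\rangle\langle x_1,x_3\rangle}\Big).$$

**Theorem 3.8.** *Under Assumption 3.7 we have $\chi>1$. Let*
$$T=\frac{\chi}{\chi-1}\cdot\frac{\nu_*}{C_*}\cdot\lambda^{-m}.$$
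*For every gradient flow, every input $x$ and every $\varepsilon\in(0,1)$, uniformly over the stated times,*
$$\frac{f(\theta(t);x)}{\log(1/\lambda)}\to\begin{cases}f_{\rm I}(x),&\frac{1+\varepsilon}\lambda\log\alpha\le t\le(1-\varepsilon)T,\\ f_{\rm II}(x),&t\ge(1+\varepsilon)T.\end{cases}$$
*The predictor $f_{\rm II}$ is globally optimal for (R), and $f_{\rm I}$ is not. At all times, $q_3\ge m_0q_1$.*

So $x_3$ is never a support vector, yet its margin is the exponent of the grokking time. Without $x_3$, neuron $B$ would receive no gradient at all.

**Key Proof Insight.** While the net computes $f_{\rm I}$, neuron $B$ is inactive on all support vectors and shrinks at rate $\lambda$. Weight decay does not affect its direction, which $x_3$ rotates at speed of order $\lambda^m$. At time $T_1=\nu_*\lambda^{-m}/C_*$, the neuron becomes active on $x_1$ and starts to grow at rate $(\chi-1)\lambda$. It regains its size when $(\chi-1)(T-T_1)=T_1$. See Appendix D.

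#### 3.3.1 Example: Abandoning a Shortcut Feature

Given any $m>1$, let $m_0=(m+1)/2$ and
$$x_1=(3,1,0,0),\quad x_2=(-3,1,0,0),\quad x_3=(3m_0,m,1,0),\quad x_4=(0,-1,0,1),$$
$$\bar w_A=(0,1,0,0),\qquad\bar w_B=(0,-1,m+1,-2),\qquad\bar w_C=x_4 .$$
Assumption 3.7 holds, and $w^\circ=(0,1,0,0)$, so the exponent is $m$.

Let the true label be positive exactly when the first coordinate exceeds $1$ in absolute value. The second coordinate is then a shortcut that also fits the training set. At $(\pm3,-1,0,0)$ we have $f_{\rm I}=-0.5$ and $f_{\rm II}=0.3$. At $(0,1,0,2)$ we have $f_{\rm I}=0.5$ and $f_{\rm II}=-0.3$. For any test distribution supported near these three points, accuracy jumps from $0\%$ to $100\%$ at time $(1+o(1))T$.

## 4 Conclusion

Reaching a KKT point does not end grokking. Non-support vectors can cause further sharp transitions, at times determined by their margins or by their influence at the start of training. These transitions can decide whether the net generalizes.

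Our results have several limitations. They concern gradient flow as $\alpha\to\infty$. Theorem 3.3 uses the exact all-ones initialization and a stable support set, and the dimension in Corollary 3.6 is exponential in $n$. Theorem 3.8 is robust, but it treats a small net, and its example uses a test distribution that differs from the training distribution. Changing support sets and wide random nets remain open.

## A Additional Related Works

**Time Scales of Grokking.** Boursier et al. (2025) derive a limiting norm-minimization flow on times of order $1/\lambda$. They fix the initialization and assume a bounded unregularized trajectory, which excludes separable classification. Kim (2026) observes, for a two-parameter cubic model with squared loss, that weight decay exponentially amplifies an initial difference between reciprocal weights. The same instability drives Theorem 3.3. Here the initial difference is zero, and we determine which samples create it, with what size and sign.

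**Diagonal Linear Nets.** Identity (1) below is the weight decay version of a formula of Woodworth et al. (2020). Arc 0 is their interpolation between the $L^2$ and $L^1$ biases. Moroshko et al. (2020) obtain it for unregularized classification, under a support vector stability condition imposed on the trajectory. For small-initialization regression, Wind et al. (2023) identify the selected $L^1$ minimizer, which corresponds to our center of $F_1$. To our knowledge, the later arcs and their times are new.

**Non-Support Vectors and Small Neurons.** Nacson et al. (2019) show that norm-constrained global minimizers approach lexicographic max-margin solutions, so non-support vectors also break ties there. Our rule differs: in Corollary 3.4 the lexicographic solution is $(0,1)$, while small $p$ selects $(1,0)$. Rotation of small neurons and jumps between saddles are familiar from small initialization (Maennel et al., 2018; Pesme and Flammarion, 2023). In Theorem 3.8, weight decay makes the neuron small, and a non-support margin sets its speed of rotation.

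## B Proofs for Deep Diagonal Linear Nets

Throughout, $c,C>0$ denote constants independent of $\alpha$ and $t$.

### B.1 Preliminaries

The flow exists for all time because the regularized loss decreases. It satisfies $\dot\theta_j=L\theta_j^{L-1}(Z^\top r)_j-\lambda\theta_j$, so $\theta>0$. Put
$$R=\alpha e^{-\lambda t},\qquad\nu(t)=L(L-2)\int_0^tR^{L-2}r\,dt' .$$
Differentiating $R^{L-2}\theta_j^{2-L}$ gives
$$\theta^{\odot(2-L)}=R^{2-L}(\mathbf 1-Z^\top\nu).\tag1$$

When $\rho:=\log(1/\mathcal L)>0$, let $\omega=\theta^{\odot L}/\rho$, $w=\beta/\rho$ and $\eta=(\rho^{1/L}/R)^{L-2}$. Then (1) becomes
$$\nabla H(\omega)=\eta(\mathbf 1-Z^\top\nu),\qquad w=\eta^{-\frac L{L-2}}\,\psi(X^\top\nu),\tag2$$
where $\psi(\xi)=(1-\xi)^{-\frac L{L-2}}-(1+\xi)^{-\frac L{L-2}}$ acts coordinatewise. This function is odd and increasing on $(-1,1)$, convex on $[0,1)$, and has $\psi'(0)>0$. By (2), $\eta^{-L/(L-2)}$ lies between $\omega_j^+$ and $\omega_j^-$, so
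$$\max\{\eta^{-\frac L{L-2}},|w_j|\}\le\max\{\omega_j^+,\omega_j^-\}\le\eta^{-\frac L{L-2}}+|w_j| .\tag3$$

The *state* of $\omega$ is the pair $(\hat\theta,w(\omega))$, where $\hat\theta$ is the direction of $\omega^{\odot1/L}$. The *kernel state* is $(\mathbf 1/\sqrt{2d},w_0)$.

**Lemma B.1.** *Each $\omega_0(\eta)$ satisfies (2) and (3) for some $\nu$ supported on $S$, and it satisfies $\|w\|_\infty\le\|w'\|_1$ whenever $X_Sw'=\mathbf 1$. The state of $\omega_k(\eta)$ extends continuously to $\eta\in[0,\infty]$. Arc $k$ ends at the center of $F_{k+1}$. It starts at the center of $F_k$ if $k\ge1$, and at the kernel state if $k=0$.*

*Proof.* The function $H$ is strictly concave, grows sublinearly, and has infinite slope at zero coordinates. So the arcs are well defined and continuous, including at $\eta=0$ when $k\ge1$. Also $\omega_0(\eta)>0$, and its Lagrange condition is (2).

Put $\xi=X^\top\nu\neq0$. The entries of $\xi$ and $w$ have the same signs, and their magnitudes are in the same order. Hence
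$$\|\xi\|_\infty\|w\|_\infty\le\langle\xi,w\rangle=\langle\xi,w'\rangle\le\|\xi\|_\infty\|w'\|_1 .$$
As $\eta\to0$, this bound and (2) give $\xi\to0$, so $\hat\theta\to\mathbf 1/\sqrt{2d}$. Linearizing $\psi$ shows that every limit of $w$ lies in the row space of $X_S$. It also solves $X_Sw=\mathbf 1$, so it is $w_0$.

Finally, let $\omega'$ be the center of $F_{k+1}$. Optimality gives
$$0\le\eta\langle g_k,\omega'-\omega_k(\eta)\rangle\le H(\omega_k(\eta))-H(\omega').$$
So as $\eta\to\infty$ the arc is bounded, and its limit points lie in $F_{k+1}$ and maximize $H$ there. ∎

Let $\Gamma$ be the compact set of states on the closed arcs. Fix $\gamma>0$ with $m_{ik}\ge1+2\gamma$ for all $i\in E$ and all $k$.

### B.2 The Start of Training

**Lemma B.2.** *The numbers $\bar\nu_i$ are finite. There is $s_0\to\infty$ with $s_0\le\log\alpha$ such that, at time $t_0=s_0/(2L^2\alpha^{2L-2})$,*
$$\theta/\alpha\to\mathbf 1,\qquad\beta=w_0\log s_0+O(1),\qquad\alpha^L\nu_i\to\bar\nu_i\quad(i\in E).$$

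*Proof.* We first recall an argument of Soudry et al. (2018). By Assumption 3.2(b) at the kernel state, the rows of $X_S$ are independent and $w_0=X_S^\top\mu$ with $\mu>0$. Choose $\tilde\beta$ with $\pi_ie^{-\langle x_i,\tilde\beta\rangle}=\mu_i$ for $i\in S$. Let $D=\beta^{\rm lin}-w_0\log s-\tilde\beta$ and $D_i=\langle x_i,D\rangle$. Then
$$\frac12\frac{d}{ds}\|D\|^2\le\sum_{i\in S}\frac{\mu_i}s(e^{-D_i}-1)D_i+C\sum_{i\in E}s^{-\langle x_i,w_0\rangle}.$$
The first sum is nonpositive and the second is integrable on $[1,\infty)$. So $D$ is bounded there, and $\bar\nu_i<\infty$.

In the time $s=2L^2\alpha^{2L-2}t$, the net satisfies
$$\frac{d\beta}{ds}=\frac12\,\mathrm{diag}\big((u/\alpha)^{\odot(2L-2)}+(v/\alpha)^{\odot(2L-2)}\big)X^\top r-o(1)\,\beta .$$
While $s$ and $\beta$ are bounded, $\nu=O(\alpha^{-L})$, so $\theta/\alpha\to\mathbf 1$ by (1). Grönwall's inequality gives $\beta\to\beta^{\rm lin}$ uniformly on bounded intervals. On such intervals it follows that
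$$\alpha^L\nu_i\to\frac{L-2}{2L}\int_0^s\pi_ie^{-\langle x_i,\beta^{\rm lin}\rangle}\,ds'.$$
Now let $s_0$ grow slowly enough. ∎

### B.3 Support Vectors and Accumulated Forces

Fix a small $\varepsilon_0>0$ and a large $\rho_0\ge2L$. Let $t_*\le\infty$ be the first time after $t_0$ at which the state has distance $\varepsilon_0$ from $\Gamma$ or $\rho=\rho_0$. On $[t_0,t_*]$ the following hold, with constants that do not deteriorate as $\varepsilon_0$ decreases or $\rho_0$ increases:

- $cI\preceq G\preceq CI$ and $G^{-1}\mathbf 1\ge c\mathbf 1$.
- For $i\in E$, $\langle x_i,w\rangle\ge1+\gamma$, and hence $r_i\le\mathcal L^{1+\gamma}$.
- $\|\theta\|^L\asymp R^L+\rho$, by (3).

Put $\kappa=\max\{R,1\}^{2L-2}$.

**Lemma B.3.** *On $[t_0,t_*]$, we have $q_i=\rho+O(1)$ for $i\in S$, and*
$$c\kappa\min\Big\{t,\frac1{\lambda\log\alpha}\Big\}\le\frac1{\mathcal L}\le\frac{C\kappa\log^2\alpha}\lambda .\tag4$$
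*In particular, $\rho\to\infty$ uniformly and $\rho=O(\log\alpha)$.*

*Proof.* We have
$$\dot q_S=L^2\|\theta\|^{2L-2}\big(Gr_S+O(\mathcal L^{1+\gamma})\big)-L\lambda q_S .$$
Weight decay does not move $\hat\theta$, so $\|\dot G\|\le C\|\theta\|^{L-2}\mathcal L\le C\|\theta\|^{2L-2}\mathcal L/\rho$.

Write $q_S=\bar q\mathbf 1+\zeta$ with $\zeta^\top G^{-1}\mathbf 1=0$. Since $G^{-1}\mathbf 1\ge c\mathbf 1$, we have $\min_i\zeta_i\le-c\|\zeta\|$. Closeness to $\Gamma$ gives $\|\zeta\|\le C\varepsilon_0\rho$. Since $r_i\propto\pi_ie^{-\zeta_i}$ on $S$, we also have $\zeta^\top r_S\le\|r_S\|_1(\min_i\zeta_i+C)$.

Let $V=\frac12\zeta^\top G^{-1}\zeta$. The term $-L\lambda q_S$ contributes $-2L\lambda V\le0$ to $\dot V$, so
$$\dot V\le L^2\|\theta\|^{2L-2}\mathcal L\,\Big(-c\|\zeta\|+C+C\mathcal L^\gamma\|\zeta\|+C\frac{\|\zeta\|^2}\rho\Big).$$
For small $\varepsilon_0$ and large $\rho_0$, this is negative once $\|\zeta\|$ exceeds a constant. By Lemma B.2, $\zeta(t_0)=O(1)$. Hence $\zeta=O(1)$ throughout, which proves the first claim.

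Next let $y=1/\mathcal L$. Then
$$\dot y=\frac{\|\nabla\mathcal L\|^2}{\mathcal L^2}-L\lambda y\sum_i\frac{r_i}{\mathcal L}q_i .$$
The first term is $\asymp\|\theta\|^{2L-2}$. The sum equals $\rho-\mathrm{KL}(r/\mathcal L\,\|\,\pi)$, which lies in $[\rho-C,\rho]$. Therefore
$$c\kappa-L\lambda\rho y\le\dot y\le C\kappa\rho^2-\lambda\rho y .$$

The upper bound keeps $y$ polynomial in $\alpha$, so $\rho=O(\log\alpha)$. As $|\dot\kappa|\le(2L-2)\lambda\kappa$, it then gives $\frac d{dt}(y/\kappa)\le C\log^2\alpha-\lambda y/\kappa$. This proves the right side of (4).

For the left side, integrate $\dot y\ge c\kappa-C\lambda y\log\alpha$, using that $\kappa$ is nonincreasing and $y(t_0)\asymp\alpha^{2L-2}t_0$. ∎

Define the rescaled time $\sigma=(L-2)(\lambda t/\log\alpha-1)$. Then $R^{L-2}=\alpha^{-\sigma}$ and $\eta=\alpha^{\sigma+o(1)}$.

**Lemma B.4.** *For $i\in E$, uniformly on $[t_0,t_*]$,*
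$$\nu_i=(\bar\nu_i+o(1))\alpha^{-L}+J_i,$$
*where $J_i=0$ for $t\le1/\lambda$. For $t\ge1/\lambda$, we have $|\dot q_i|\le\lambda\alpha^{o(1)}$ and*
$$\frac{dJ_i}{d\sigma}=\alpha^{-\varphi_i+o(1)},\qquad|\sigma|\le\varphi_i-p(\langle x_i,w\rangle-1)\le C|\sigma|,\tag5$$
*with equality in the first inequality when $\sigma\ge0$. Moreover, $\nu_i\to0$ uniformly, and $R^L\nu_i=O(1)$ for $t=O(\frac1\lambda\log\alpha)$.*

*Proof.* By (4), the increase of $\nu_i$ between $t_0$ and $1/\lambda$ is at most
$$C\alpha^{L-2}\int_{t_0}^{1/\lambda}\Big[(\alpha^{2L-2}t)^{-1-\gamma}+(\alpha^{2-2L}\lambda\log\alpha)^{1+\gamma}\Big]dt=o(\alpha^{-L}).$$

Let $J_i$ be its increase after time $1/\lambda$. There, (4) gives $\mathcal L=\lambda\kappa^{-1}\alpha^{o(1)}$. Since $r_i=\pi_i\mathcal L^{\langle x_i,w\rangle}$,
$$\frac{dJ_i}{d\sigma}=\alpha^{-\sigma+o(1)}\,\lambda^{\langle x_i,w\rangle-1}\,\kappa^{-\langle x_i,w\rangle}.$$
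This gives (5), because $\kappa=1$ for $\sigma\ge0$ and $\kappa=\alpha^{|\sigma|(2L-2)/(L-2)}$ for $\sigma<0$. Integrating (5) gives $\nu_i\to0$.

Also $|\dot q_i|\le C\|\theta\|^{2L-2}\mathcal L+C\lambda\rho\le\lambda\alpha^{o(1)}$. Finally, $R$ decreases, so for $t=O(\frac1\lambda\log\alpha)$,
$$R^LJ_i\le C\int_{1/\lambda}^t\kappa\mathcal L^{1+\gamma}\,dt'\le\lambda^\gamma\alpha^{o(1)}.\qquad∎$$

### B.4 Following the Cascade

Define amplitudes $a_0=\eta$ and, for $k\ge1$,
$$a_k=\eta\nu_i\ \text{ if round $k$ is triggered by sample $i$},\qquad a_k=\eta\alpha^{-L}\ \text{ if }\sigma_k=L .$$

**Proposition B.5.** *Take any sequence $\alpha\to\infty$ and finite times $t\in[t_0,t_*]$ with $\sigma\to\sigma^*\in[2-L,\infty]$. If $\sigma^*<0$, the state tends to the kernel state. Otherwise let $k\le K$ be the largest index with $\sigma_k\le\sigma^*$. Then:*

1. *$a_k\to\infty$ if $\sigma^*>\sigma_k$, and $a_{k+1}\to0$ if $k<K$.*
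2. *If $a_k\to a\in[0,\infty]$, the state tends to the point of arc $k$ with parameter $a$.*

*Proof.* **Step 1: the kernel regime.** Suppose $\eta\to0$. Since $w$ is bounded, (2) gives $X^\top\nu\to0$, so $\theta/R\to\mathbf 1$. Linearizing $\psi$ gives
$$w=\psi'(0)R^LX^\top\nu/\rho+o(1).$$
By Lemma B.4, the samples in $E$ contribute $O(1/\rho)$ to this expression. By Lemma B.3, $X_Sw\to\mathbf 1$. Hence $w\to w_0$. This settles $\sigma^*<0$, and it settles claim 2 when $k=a=0$.

We now induct on $\sigma^*$ in steps of $\Delta=p\gamma/2$. The argument uses the proposition only at limits at most $\sigma^*-\Delta$. When $k=K$, it uses only limits at most $\sigma_K-\Delta$, so it also covers $\sigma^*=\infty$.

**Step 2: upper bounds on the forces.** Fix $1\le l\le k$ and $i\in U_l$. Split the integral defining $J_i$ at $\sigma_l-\Delta$. By (5), later times contribute at most $\alpha^{-\sigma_l-\Delta+o(1)}$.

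At earlier times, the induction hypothesis applies. If their rescaled times tend to a point of $[\sigma_j,\sigma_{j+1})$, the state approaches closed arc $j$. If the limit is negative, the state approaches the start of arc 0. By compactness, $\varphi_i\ge e_{i,l-1}-o(1)$ uniformly over these times. Thus
$$J_i\le\alpha^{-\min\{e_{i,l-1},\,\sigma_l+\Delta\}+o(1)}.\tag6$$

If $k<K$ and $i\in U_{k+1}$, splitting at $\sigma^*-\Delta$ gives in the same way
$$\nu_i\le\alpha^{-\min\{L,\,e_{ik},\,\sigma^*+\Delta\}+o(1)}.$$
This minimum exceeds $\sigma^*$. Hence
$$\eta\nu_i\to0\quad(i\in U_{k+1}),\qquad a_{k+1}\to0.\tag7$$

**Step 3: the dominant force.** Again let $1\le l\le k$. If $\sigma_l=L$, then (6) and Assumption 3.2(c) give $\nu_i=(\bar\nu_i+o(1))\alpha^{-L}$ for all $i\in U_l$.

Otherwise round $l$ is triggered by a sample $i$, and $\sigma_l=\sigma_j+p(m_{ij}-1)$ for some $j<l$. In particular, $\sigma_j<\sigma^*-\Delta$. Fix $a'\in(0,\infty)$. For each small $\varepsilon>0$, the amplitude $a_j$ tends to $0$ at rescaled time $\sigma_j-\varepsilon$ and to $\infty$ at $\sigma_j+\varepsilon$. This follows by induction, or directly if $j=0$.

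By continuity, there are earlier times with $\sigma\to\sigma_j$ and $a_j=a'$. At these times $\langle x_i,w\rangle\to\langle z_i,\omega_j(a')\rangle$, by induction. The bound on $\dot q_i$ keeps $r_i$ within a constant factor for a duration $\alpha^{-o(1)}/\lambda$. So (5) gives
$$\nu_i\ge\alpha^{-\sigma_j-p(\langle z_i,\omega_j(a')\rangle-1)-o(1)}.$$
Optimizing over $a'$ and using (6), we obtain $\nu_i=\alpha^{-\sigma_l+o(1)}$. By (6) and Assumption 3.2(c), every other sample in $U_l$ has force $o(\nu_i)$.

In both cases $a_l=\alpha^{\sigma-\sigma_l+o(1)}$. The same holds for $l=0$, which completes claim 1.

Put $g=\eta(g_0+\sum_{i\in E}\nu_iz_i)$. For every fixed $h\in F_l-F_l$,
$$\langle g,h\rangle=a_l\big(\langle g_l,h\rangle+o(1)\big),\qquad0\le l\le k.\tag8$$
For $l=0$, this follows from $\nu_E\to0$. For $l\ge1$, it follows from the estimates above, because $h$ is orthogonal to $g_0$ and to each $z_i$ with $i\notin U_l$.

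**Step 4: the limit point.** By Step 1, we may assume that $\eta$ is bounded below. Then $\omega$ is bounded by (3), and any subsequential limit $\omega^*$ lies in $F_0$.

Take $\omega'\in F_0$ and $h=\omega'-\omega^*$. Since $Z_Sh=0$, (2) gives $\langle g,h\rangle=-\langle\nabla H(\omega),h\rangle$. Concavity in each coordinate gives
$$\limsup\,\langle g,h\rangle\le H(\omega^*)-H(\omega').\tag9$$
Here a coordinate with $\omega_j^*=0$ has $h_j\ge0$, so its term in $\langle\nabla H(\omega),h\rangle$ is zero or tends to $+\infty$.

Suppose $\omega^*\in F_l$ and $a_l\to\infty$. Taking $\omega'\in F_{l+1}$ in (8) and (9) gives $\langle g_l,h\rangle\le0$, so $\omega^*\in F_{l+1}$. Applying this for $l<k$ yields $\omega^*\in F_k$.

If $a<\infty$, then (8) and (9) say that $\omega^*$ maximizes $H+a\langle g_k,\cdot\rangle$ on $F_k$. If $a=\infty$, then $\omega^*\in F_{k+1}$. For $\omega'\in F_{k+1}$ we have $\langle g,h\rangle\to0$, by (7) or because $U_{K+1}$ is empty. So (9) shows that $\omega^*$ is the center of $F_{k+1}$. ∎

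**Proof of Theorem 3.3.** Suppose $t_*<\infty$ along a sequence. Applying Proposition B.5 at $t_*$, along a subsequence, shows that the state approaches $\Gamma$. Lemma B.3 gives $\rho\to\infty$. This contradicts the definition of $t_*$.

So $t_*=\infty$ for large $\alpha$. This gives the margin bound on $E$, and Proposition B.5 gives the limits.

For the KKT claim, let $\omega$ be the center of $F_k$ with $k\ge1$, and let $\theta=\omega^{\odot1/L}$. The face $F_k$ contains every point of $F_0$ supported within the support of $\omega$. So for some $\mu$, we have $\omega_j^{2/L-1}=(Z_S^\top\mu)_j$ on that support. Equivalently, $L\theta=\sum_{i\in S}\mu_i\nabla q_i(\theta)$. Then $Z_S\omega=\mathbf 1$ reads $\|\theta\|^{2L-2}G\mu=\mathbf 1$, so $\mu>0$ by Assumption 3.2(b). Feasibility follows from part (a). ∎

## C Proofs for the Examples

### C.1 Proof of Corollary 3.4

Here $S=\{1\}$, and by symmetry $w=(\frac12,\frac12)$ along arc 0. The face $F_1$ corresponds to the segment from $(1,0)$ to $(0,1)$, on which $x_2$ and $x_3$ have margins at least $2$. So Assumption 3.2(a) and (b) hold, and $\sigma_1=\min\{L,5p,6p\}$.

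If $5p<L$, then $x_2$ selects $(1,0)$. If $5p>L$, the selection is decided by the sign of $2\bar\nu_2-10\bar\nu_3$. This is the sign of the limit of $D=\beta^{\rm lin}_1-\beta^{\rm lin}_2$.

The sum $A=\beta^{\rm lin}_1+\beta^{\rm lin}_2$ increases from $0$ to $\infty$, and
$$\frac{dD}{dA}=\frac{e^{-5A-D}\,(1-5e^{-A+6D})}{1+6e^{-5A-D}+7e^{-6A+5D}}.$$
For $-0.01\le D\le0$, this slope is negative when $A\le1$ and below $-0.1$ when $A\le0.1$. Hence $D\le-0.01$ at $A=1$. We always have $\frac d{dA}e^D\le e^{-5A}$, so
$$\lim e^D\le e^{-0.01}+e^{-5}/5<1.$$
Thus $(0,1)$ is selected. In both cases $F_2$ is a point, so part (c) holds. ∎

### C.2 Proof of Corollary 3.5

Let $d=K+1$ and $m_k=1+(L-2)(\tau_k-1)/p$. With $\mathbf e_k$ the coordinate vectors, take
$$x_0=\mathbf 1,\qquad x_k=(m_k+\varepsilon/d)\mathbf 1-\varepsilon\mathbf e_k\quad(1\le k\le K),\qquad0<\varepsilon<m_1-1 .$$
Then $S=\{0\}$. Along arc 0 we have $w=\mathbf 1/d$, so $x_k$ has margin $m_k$.

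The face $F_1$ is the probability simplex, where this margin is at least $m_k-\varepsilon>1$. Since $\sigma_1=p(m_1-1)>p\varepsilon$, the later arcs do not lower $e_{k0}=p(m_k-1)$, which is less than $L$.

So round $k$ is triggered by $x_k$ at $\tau_k$ and removes coordinate $k$. The predictor $w_k$ is uniform on coordinates $k,\dots,d$, and these vectors are linearly independent. ∎

### C.3 Proof of Corollary 3.6

**The distribution.** We may assume $\delta<1$. Divide the coordinates into $N$ blocks of size $b$. Call the first coordinate of each block *true*, and let $w^*$ be the indicator of the true coordinates. Labels are uniform. The input multiplied by its label is drawn as follows.

- With probability $\delta/2$, it is the *easy* vector $M(\mathbf 1+w^*)$, where $p(M/2-1)>L$.
- Otherwise it is *hard*. It equals $1$ on a uniformly random block. Outside that block, it equals $\varepsilon$ on true coordinates and has independent uniform entries $\pm\varepsilon$ elsewhere.

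The vector $w^*$ separates this distribution. We choose $n$ large, then $N$ and $b$ large, and finally $\varepsilon$ small. Below, $O(\varepsilon)$ may depend on $n,N,b$.

Call a coordinate in the block of a hard training sample *tied* if it equals $+\varepsilon$ in all other hard training samples. With probability as close to $1$ as we wish, both kinds of sample appear, the $h$ hard samples have distinct blocks, and each of these blocks has at least $b2^{-n}$ tied coordinates. We work on this event.

**The faces.** The Gram matrix of the hard samples is $bI+O(\varepsilon)$. Their minimum-norm interpolator therefore has positive multipliers $b^{-1}+O(\varepsilon)$, and it gives the easy vector margin at least $M/2$. So $S$ is the set of hard samples, and $E$ consists of the easy vector.

Let $W=1/(1+(h-1)\varepsilon)$. The entries of $WX_S^\top\mathbf 1$ lie in $(-1,1]$ and equal $1$ exactly at tied coordinates. By linear programming duality, $F_1$ consists of the nonnegative $w$ supported on tied coordinates with mass $W$ in each of the $h$ blocks.

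Its center $w_1$ is uniform on the tied coordinates within each block. The easy vector selects the vertex $w_2$, which puts all the mass on true coordinates.

**Assumption 3.2.** On arc 0, Lemma B.1 gives $\|w\|_\infty\le h$. So $w$ sums to $1+O(\varepsilon)$ on each of the $h$ blocks.

The vector $\xi=X^\top\nu$ equals $\nu_i+O(\varepsilon)\|\nu\|_\infty$ on the block of sample $i$, and it is $O(\varepsilon)\|\nu\|_\infty$ elsewhere. Each of the $h$ blocks contains a positive entry of $\xi$, so all entries are at least $-O(\varepsilon)\|\xi\|_\infty$. Convexity of $\psi$ gives $w_j\ge-O(\varepsilon)$ for all $j$.

The easy margin is therefore at least $M/2$ on arc 0, and the same bound holds on $F_1$. This proves (a) and (c), with $\sigma_1=L$ and $K=1$.

On both arcs, each of the $h$ blocks contains an entry of $\omega$ that is at least $c\|\omega\|_\infty$, with $c$ independent of $\varepsilon$. On arc 0 this follows from (3), and on $F_1$ it is immediate. So $G$ is a diagonal matrix with entries bounded below, plus $O(\varepsilon)$. This proves (b).

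**Test accuracy.** The vector $w_2$ classifies every input correctly. For $w_0$ and $w_1$, consider hard test inputs from unseen blocks. All other inputs have total probability at most $\delta/2+n/N$.

Let $B$ be the smallest number of tied coordinates in the $h$ blocks. Then $\langle w_1,x\rangle/(\varepsilon W)$ is a constant at most $h/B$, plus a weighted sum of independent signs. The weights are at most $1/B$, and the variance is at least $(B-1)/B^2$. By the central limit theorem, $\Pr[\langle w_1,x\rangle\ge0]\to\frac12$ as $b\to\infty$.

Similarly, $\langle w_0,x\rangle=\frac\varepsilon b(2h+\Xi)+O(\varepsilon^2)$, where $\Xi$ is a sum of $2h(b-1)$ independent signs. Half of these come from $x$, and half come from the training samples on the block of $x$. For small $\varepsilon$, a nonnegative margin requires $2h+\Xi\ge0$.

Given the training set, the probability of this event depends only on the training signs in the test block. These conditional probabilities are i.i.d. across unseen blocks, and their mean tends to $\frac12$. For large $b$ and $N$, their average is at most $\frac12+\delta/4$ with probability close to $1$.

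The distribution has finite support, so Theorem 3.3 finishes the proof. ∎

## D Proofs for Two-Layer ReLU Nets

In this appendix, $\rho=\log(1/\lambda)\asymp\log\alpha$, $R=\alpha e^{-\lambda t}$, $t_c=\frac1\lambda\log\alpha$ and $\nu_i=\int_0^tr_i\,dt'$. A tilde denotes division by $R$, and a hat denotes normalization to unit length.

For almost every $t$,
$$\dot{\tilde a}_j=\sum_iy_ir_i[\langle\tilde w_j,x_i\rangle]_+,\qquad\dot{\tilde w}_j=\tilde a_j\sum_iy_ir_is_{ij}x_i,$$
where $s_{ij}\in[0,1]$ is the chosen ReLU derivative. The usual chain rule holds along the flow, because an absolutely continuous function has zero derivative almost everywhere on its zero set. We also have the balancedness identity (Du et al., 2018)
$$\|w_j\|^2-a_j^2=R^2\|\bar w_j\|^2 .\tag{10}$$

### D.1 Preliminaries

Put $\varrho=-\langle\hat x_1,\hat x_2\rangle>1/\sqrt2$, and define
$$E_{\rm I}=\|w^\circ\|,\qquad E_{\rm II}=\|x_1\|^{-1}+\|x_2\|^{-1}.$$

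**Lemma D.1.**

1. *If $P\hat x_1+Q\hat x_2$ is a unit vector with $Q>0$ and nonnegative inner product with $x_1$, then $P>1$. In particular, $\chi>1$.*
2. *A net with nonnegative output weights and outputs at least $1$ on $x_1,x_2$ has $\frac12\|\theta\|^2\ge E_{\rm II}$. Equality forces it to compute $\sum_{i\le2}[\langle x_i,x\rangle]_+/\|x_i\|^2$. In particular, $E_{\rm I}>E_{\rm II}$.*

*Proof.* In part 1, $Q\le P/\varrho<2\varrho P$, so $1=P^2+Q(Q-2\varrho P)<P^2$.

For part 2, note that $\|\hat x_1+\hat x_2\|<1$. Hence
$$[\langle w,\hat x_1\rangle]_++[\langle w,\hat x_2\rangle]_+\le\|w\|,$$
with equality only for nonnegative multiples of $x_1$ or $x_2$. Multiply by $a_j$, sum over neurons, and use $a_j\|w_j\|\le\frac12(a_j^2+\|w_j\|^2)$. ∎

The negative neurons of any feasible net cost at least $1/\|x_4\|$. Since $f_{\rm II}$ is feasible, it is optimal for (R), and $f_{\rm I}$ is not.

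**Lemma D.2.** *At all times, $A$ and $B$ are inactive on $x_4$, $B$ is inactive on $x_2$, and $C$ is inactive on $x_1,x_2,x_3$. Also $q_3\ge m_0q_1$. Neuron $B$ becomes permanently active on $x_1$ at the time $t_1\le\infty$ when $\nu_3=\nu_*$. Before $t_1$ we have $\|\tilde\theta_B\|\asymp1$, and afterward*
$$\log\|\tilde\theta_B(t)\|=\|x_1\|\big(\nu_1(t)-\nu_1(t_1)\big)+O(1+\nu_3(t)).\tag{11}$$

*Proof.* While the listed preactivations are negative, $a_A,a_B\ge0\ge a_C$. The velocity of $\tilde w_A$ then lies in the cone generated by $x_1,x_2,x_3$, that of $\tilde w_B$ in the cone generated by $x_1,x_3$, and that of $\tilde w_C$ along $x_4$. By Assumption 3.7(a), these motions can only decrease the listed rescaled preactivations. So they stay negative.

The same motions preserve the positivity of $\langle\tilde w_A,v\rangle$, $\langle\tilde w_B,v\rangle$ and $\langle\tilde w_B,x_3\rangle$, since $\langle x_1,x_3\rangle>0$. This gives $q_3\ge m_0q_1$.

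While $B$ is active only on $x_3$, its equations give
$$\tilde w_B=\bar w_B+\langle\bar w_B,\hat x_3\rangle\big(\cosh(\|x_3\|\nu_3)-1\big)\hat x_3 .$$
So $\langle\tilde w_B,x_1\rangle$ vanishes when $\nu_3=\nu_*$, and it keeps increasing strictly.

After $t_1$, the quantity $Y=\tilde a_B+\langle\tilde w_B,\hat x_1\rangle$ starts from a positive constant and satisfies $\dot Y\ge r_1\|x_1\|Y$. Conversely, $\frac d{dt}\|\tilde\theta_B\|\le(r_1\|x_1\|+r_3\|x_3\|)\|\tilde\theta_B\|$. These two bounds give (11). ∎

Thus $C$ evolves independently of $A$ and $B$. From now on, write
$$\theta=(\theta_A,\theta_B),\qquad\ell=r_1+r_2+r_3,\qquad\mathcal E=\frac{\ell+\frac\lambda2\|\theta\|^2}{\lambda\rho}.$$
The energy $\mathcal E$ is nonincreasing, and $r_3\le C\ell^{m_0}$.

### D.2 The First Transition

**Lemma D.3.** *We have $\nu_3(t_c)\to0$. For all $t\ge t_c$,*
$$\ell=O(\lambda\rho),\qquad\|\theta\|^2=O(\rho),\qquad q_i\ge(1-o(1))\rho\quad(i\le3).$$
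*Moreover, $\int_{t_c}^\infty\|\dot\theta\|^2\,dt=O(\lambda\rho)$.*

*Proof.* Consider the initial part of $[0,t_c]$ on which $A$ is active on $x_1,x_2$ and $t<t_1$. There $A$ is also active on $x_3$. Put $g=\sum_{i\le3}r_ix_i$. We claim that
$$\|\nabla\ell\|^2\ge\langle w_A,g\rangle^2+a_A^2\|g\|^2\ge c\|w_A\|^2\ell^2 .$$

While $\tilde w_A$ stays in a small ball around $\bar w_A$, the first term suffices. In that ball, $\dot{\tilde a}_A\ge c\ell$ and $\|\dot{\tilde w}_A\|\le C\tilde a_A\ell$, so $\|\tilde w_A-\bar w_A\|\le C\tilde a_A^2$. Hence, once $\tilde w_A$ has left the ball, the nondecreasing quantity $\tilde a_A$ is at least a constant. Then $a_A\ge c\|w_A\|$ by (10). The second term now suffices, because $\langle g,\bar w_A\rangle\ge c\ell$.

Let $y=1/\ell$. By (10), $\|w_A\|^2\ge cR^2$ and $\|w_A\|^2\ge cq_2\ge c\log(y/4)$. Since $\sum_{i\le3}r_iq_i\le\ell\log y$,
$$\dot y\ge cR^2+c[\log(y/4)]_+-2\lambda y\log y .$$
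For a small constant $c'$, this gives $\dot y\ge cR^2$ when $16\le y\le c'/\lambda$. For $y<16$, it gives $\dot y\ge cR^2-C\lambda$. Therefore
$$y\ge c\min\{\alpha^2t,1/\lambda\},\qquad\nu_3=O(\alpha^{-2}+\lambda^{m_0}t)=o(1).$$

In particular, $B$ does not reach $x_1$. Also $y>4$ after a time $O(\alpha^{-2})$, during which $\tilde\theta$ moves by $O(\alpha^{-2})$. From then on $q_1,q_2>0$, so $A$ stays active on both samples. The bounds therefore hold on all of $[0,t_c]$.

Since $\int_0^{1/\lambda}\ell\,dt=O(1)$ and $\|\dot{\tilde\theta}\|\le C\ell\|\tilde\theta\|$, we have $\|\theta(1/\lambda)\|=O(\alpha)$. On $[1/\lambda,t_c]$ we have $\ell=O(\lambda)$, and
$$\frac d{dt}\|\theta\|^2=4\sum_{i\le3}r_iq_i-2\lambda\|\theta\|^2\le C\lambda\rho-2\lambda\|\theta\|^2 .$$
So $\mathcal E(t_c)=O(1)$. The remaining claims follow from $\lambda\rho\,\dot{\mathcal E}=-\|\dot\theta\|^2$. ∎

### D.3 Nearly Stationary Times

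Following Lyu et al. (2024), we use the energy bound to find nearly stationary times. Here we need more precise information at those times. Fix $\gamma=\min\{1,(m_0-1)/4\}$.

**Lemma D.4.** *Take $\alpha\to\infty$ and times $t\ge t_c$ at which the flow equations hold, $R\to0$, and $\|\dot\theta\|=O(\lambda)$.*

1. *If $\theta_B\to0$, then $r_i/\lambda\to\mu_i$ for $i=1,2$, and $\mathcal E\to E_{\rm I}$. If also $\|\dot\theta\|\le\lambda^{1+\gamma}$, then $r_3=(C_*+o(1))\lambda^m$.*
2. *If $\|\dot\theta\|\le\lambda^{1+\gamma}$, $R\le\lambda$ and $\|w_B\|>\lambda^{\gamma/2}$, then $\mathcal E\to E_{\rm II}$ and $\|\theta_B\|\to\infty$.*

*Proof.* By Lemma D.3, $r_3=O((\lambda\rho)^{m_0})=o(\lambda)$. Only $A$ contributes to $q_2$. So $\|w_A\|\asymp\sqrt\rho$, $a_A/\|w_A\|\to1$ and $\langle\hat w_A,x_2\rangle\ge c$. Dividing the equation for $w_A$ by $\lambda a_A$ gives
$$\hat w_A=(s_{1A}r_1x_1+r_2x_2)/\lambda+o(1).\tag{12}$$
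The two coefficients are bounded by linear independence. Pass to a subsequence on which they converge.

*Part 1.* Now also $\langle\hat w_A,x_1\rangle\ge c$, so $s_{1A}=1$. Since $\langle x_1,x_2\rangle<0$, both limiting coefficients in (12) are positive. Hence $q_1,q_2=\rho+O(1)$.

Any limit of $a_Aw_A/\rho$ thus lies in $\mathrm{span}(x_1,x_2)$ and has inner product $1$ with both vectors. So it is $w^\circ$. This gives the limits of $r_i/\lambda$ and $\mathcal E$.

Under the stronger speed bound, take the inner product of the equation for $w_A$ with $z$. This gives
$$a_A\langle w_A,z\rangle=O(\rho r_3/\lambda+\sqrt\rho\,\lambda^\gamma)=o(1).$$
So $q_3=b_1q_1+b_2q_2+o(1)$, and
$$r_3=(\tfrac14+o(1))(4\lambda\mu_1)^{b_1}(4\lambda\mu_2)^{b_2}=(C_*+o(1))\lambda^m .$$

*Part 2.* By (10), $a_B/\|w_B\|\to1$. The equation for $w_B$ gives $\hat w_B=s_{1B}r_1x_1/\lambda+o(1)$. So $\hat w_B\to\hat x_1$, $s_{1B}=1$ and $r_1\|x_1\|/\lambda\to1$.

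The limit in (12) is therefore $P\hat x_1+Q\hat x_2$ with $0\le P\le1$ and $Q>0$. By Lemma D.1, it has negative inner product with $x_1$. Thus $s_{1A}=0$, $\hat w_A\to\hat x_2$ and $r_2\|x_2\|/\lambda\to1$.

It follows that $q_1,q_2=\rho+O(1)$. Hence $a_B\|w_B\|/\rho\to1/\|x_1\|$ and $a_A\|w_A\|/\rho\to1/\|x_2\|$, which proves both claims. ∎

### D.4 Proof of Theorem 3.8

Call a time $t\ge t_c$ *good* if the flow equations hold, $R\le\lambda$ and $\|\dot\theta\|\le\lambda^{1+\gamma}$. By Lemma D.3, the other times after $t_c$ have measure
$$O(\rho\lambda^{-1-2\gamma})=o(\lambda^{-m}).$$
Since $\ell=O(\lambda\rho)$ and $r_3\le C\ell^{m_0}$, any set of this measure contributes $o(1)$ to $\nu_3$ and $o(\lambda^{1-m})$ to $\nu_1$.

**The transition time.** Let $t_2\le\infty$ be the first time $t\ge t_c$ with $\mathcal E\le(E_{\rm I}+E_{\rm II})/2$. For large $\alpha$, Lemma D.4 shows that good times before $t_2$ have $\|w_B\|\le\lambda^{\gamma/2}$ and fall under part 1. Good times after $t_2$ fall under part 2. The convergence in each part is uniform, because it holds along every sequence.

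If $t_2<\infty$, choose a good time $t_3\in[t_2,t_2+C\rho\lambda^{-1-2\gamma}]$. Otherwise set $t_3=\infty$. Uniformly for $t_c\le t\le\min\{t_3,2T\}$,
$$\nu_3(t)=C_*\lambda^mt+o(1),\qquad\nu_1(t)-\nu_1(t_c)=\mu_1\lambda t+o(\lambda^{1-m}).$$
With $T_1=\nu_*\lambda^{-m}/C_*$, Lemma D.2 gives on the same range
$$\log\|\theta_B(t)\|=\lambda\big(\chi[t-T_1]_+-t\big)+o(\lambda^{1-m}).\tag{13}$$

The main term is negative on $(0,T)$ and positive beyond $T$. Since $\|\theta_B\|^2=O(\rho)$, we must have $t_3\le(1+o(1))T$.

On the other hand, $\|\theta_B(t_3)\|\to\infty$, so by (13) every limit point of $t_3/T$ is $0$ or $1$. If $t_3/T\to0$ along a subsequence, then $\nu_3(t_3)\to0$. Lemma D.2 would give $\|\theta_B(t_3)\|=O(R)\to0$, a contradiction. Hence $t_3=(1+o(1))T$.

**After the transition.** For $t\ge(1+\varepsilon)T$, monotonicity gives $\mathcal E\le E_{\rm II}+o(1)$. So every limit point of $\theta/\sqrt\rho$ has outputs at least $1$ on $x_1,x_2$ and half squared norm at most $E_{\rm II}$. By Lemma D.1, it computes the first sum in $f_{\rm II}$.

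**Before the transition.** We have $\theta_B\to0$ uniformly on $[(1+\frac\varepsilon2)t_c,(1-\varepsilon)T]$. Indeed, $\|\theta_B\|=O(R)$ up to time $T_1/2$, and (13) applies afterward.

By Lemma D.3, some time in $[(1+\frac\varepsilon2)t_c,(1+\varepsilon)t_c]$ has $\|\dot\theta\|=O(\lambda)$. By Lemma D.4 and monotonicity, $\mathcal E\le E_{\rm I}+o(1)$ from that time on.

So on the stated interval, every limit point of $a_Aw_A/\rho$ has norm at most $\|w^\circ\|$ and inner product at least $1$ with $x_1$ and $x_2$. Since $\mu_1,\mu_2>0$, the only such vector is $w^\circ$.

**The negative neuron.** Neuron $C$ trains on $x_4$ alone and stays active on it. The proof of Lemma D.3, applied to one neuron and one sample, bounds its energy at $t_c$. This yields a time in $[(1+\frac\varepsilon2)t_c,(1+\varepsilon)t_c]$ at which its speed is $O(\lambda)$.

At that time, the analogue of (12) is $\hat w_C=r_4x_4/\lambda+o(1)$. So its energy tends to $1/\|x_4\|$, the least value compatible with $q_4\ge(1-o(1))\rho$. By monotonicity, its output divided by $\rho$ tends to $-[\langle x_4,x\rangle]_+/\|x_4\|^2$, uniformly over all later times. Adding this to the limits above gives $f_{\rm I}$ and $f_{\rm II}$. ∎
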